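# A ONE-STEP PROOF OF CHAIN-PARITY DIFFICULTY IN GRAPH IMPLICIT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph implicit models (GIMs) compute node embeddings as the equilibrium of a message-passing rule, so their receptive field has no fixed radius. A recent theorem shows that uniformly contractive GIMs nevertheless cannot solve parity on long chains with a fixed margin: flipping the first of $L$ bits moves the last score by at most $D\rho^{L-1}$. Existing arguments for such bounds follow the perturbation hop by hop, through matrix powers, an auxiliary iteration, or an induction on distance. In this paper, we show that this stage can be omitted. We consider one number, the largest amount $m\ge 0$ by which the desired embedding bound fails. A single substitution into the equilibrium equation gives $m\le\rho m$, and hence $m=0$. This proves the full theorem under its original assumptions and with its original constant, which we show is optimal. The same step covers arbitrary finite graphs and inexact equilibria.

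## 1 INTRODUCTION

A message-passing network with finitely many layers sees only a bounded neighborhood of each node. Graph implicit models remove this restriction by defining the embeddings through a fixed-point equation (Gu et al., 2020; Liu et al., 2021). The equation is commonly made well posed by requiring the update to be a contraction.

However, contraction also weakens the effect of distant inputs. Li et al. (2016) illustrated this on a cycle, and Liu et al. (2022) quantified it for linear GIMs. Anonymous (2027, Theorem 3.7) treats nonlinear GIMs and turns the decay into an impossibility result for the following task.

**The $(L,L)$ chain-parity task.** The nodes $1,\dots,L$ of a chain carry bits $x_1,\dots,x_L$, and all $2^L$ inputs occur. The target at node $i$ is $y_i=x_1\oplus\cdots\oplus x_i$.

The original proof expands a matrix inverse in a series, identifies the terms that vanish by locality, and sums the rest. Other known decay arguments can be used instead, but they too repeat an estimate along the chain. This raises a question: *can the bound be read off from a single use of the equilibrium equation?*

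We show that it can. Our tool is the classical method of comparison with an explicit majorant (Gerschgorin, 1930), finished in the same way as the uniqueness proof for contractions. Appendix A discusses these sources. Our contributions are:

- We prove the chain-parity theorem at full strength (Theorem 2.4) without series, iteration, induction, or auxiliary lemmas. The complete proof is in Appendix B.1.
- We show that its constant is attained (Remark 3.1), and that the same step handles general graphs, several perturbed nodes, and solver error (Proposition 3.2).
- We compare the proof with the shortest alternatives we know, including arguments from outside graph learning (Section 4).

## 2 VANISHING INFLUENCE IN GRAPH IMPLICIT MODELS

**Setting.** We use the hypotheses of Anonymous (2027, Assumptions 3.1–3.3). Write $\mathcal N(i)$ for the set of nodes whose states are read by node $i$. On a chain, $\mathcal N(i)\subseteq\{i-1,i,i+1\}\cap\{1,\dots,L\}$. Self-loops and messages in both directions are allowed, and the updates may be nonlinear and vary from node to node.

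**Assumption 2.1** (Equilibrium and readout)**.** The embeddings $H=(h_i)_i$ of an input $x$ satisfy $h_i=f_i(x_i,H)$, where $f_i$ depends on $H$ only through the states in $\mathcal N(i)$. The score of node $i$ is $s_i(x)=g(h_i)$.

**Assumption 2.2** (Feature sensitivity)**.** For every node, state, and pair of features,
$$\|f_i(x_i,H)-f_i(x_i',H)\|\le L_x\|x_i-x_i'\|.$$

**Assumption 2.3** (Nodewise contraction)**.** For every node, feature, and pair of states,
$$\|f_i(x_i,H)-f_i(x_i,H')\|\le\sum_{j\in\mathcal N(i)}B_{ij}\|h_j-h_j'\|,$$
where the constants $B_{ij}\ge0$ satisfy $\sum_{j\in\mathcal N(i)} B_{ij}\le\rho$.

**Theorem 2.4** (Chain-parity difficulty; Anonymous, 2027)**.** *Let a family of chain models satisfy Assumptions 2.1–2.3 with $L_g$-Lipschitz decoders, where $0<\rho<1$ and $L_x,L_g<\infty$ do not depend on $L$. If $x,x'\in\{0,1\}^L$ differ only in their first bit, then*
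$$|s_L(x)-s_L(x')|\le D\rho^{L-1},\qquad D=\frac{L_gL_x}{1-\rho}.\tag{1}$$
*Hence, on the $(L,L)$ task, the model cannot output the exact scores $0,1$ when $D\rho^{L-1}<1$. It cannot separate the classes with margin $\eta>0$ on both sides of a common threshold when $D\rho^{L-1}<2\eta$.*

The only obstacle in the proof is feedback. The change at node $i$ is bounded in terms of the changes at nodes $i$ and $i+1$ as well as $i-1$, so one cannot simply multiply by $\rho$ from left to right. The next section explains how we avoid unwinding this dependence.

## 3 PROPOSED ARGUMENT: CONTRACTING THE EXCESS

Let $\Delta_i=\|h_i-h_i'\|$ be the gap between the two equilibria at node $i$, and put $C=L_x/(1-\rho)$. We want $\Delta_i\le C\rho^{i-1}$. This certainly holds after adding a large enough constant to the right side. We call the least such constant $m\ge0$ the *excess*.

**One substitution.** The gap at a node is at most $\rho$ times the largest gap it reads, plus $L_x$ at the flipped node. Substituting $\Delta_j\le C\rho^{j-1}+m$ bounds the gaps by
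$$L_x+\rho(C+m)=C+\rho m\quad(i=1),\qquad \rho(C\rho^{i-2}+m)=C\rho^{i-1}+\rho m\quad(i\ge2).$$
The profile $C\rho^{i-1}$ comes back unchanged, while the excess is multiplied by $\rho$. Since the excess was least, it is zero.

The profile is reproduced exactly because it is the response of an admissible model.

*Remark 3.1* (Sharpness). The scalar model $h_1=\rho h_1+L_xx_1$, $h_i=\rho h_{i-1}$ for $i\ge2$, with $g(h)=L_gh$, gives equality in (1) for every $L$ (Appendix B.2).

**General graphs and inexact equilibria.** In a finite directed graph, draw an edge $j\to v$ when $j\in\mathcal N(v)$. Given a node set $S$, let $d(v)$ be the length of a shortest directed path from $S$ to $v$. If there is no such path, set $d(v)=\infty$ and $\rho^\infty=0$.

**Proposition 3.2** (Influence with solver error)**.** *Let Assumptions 2.2 and 2.3 hold on a finite directed graph, with $0<\rho<1$. Suppose that $x,x'$ agree outside $S$ and differ by at most $\delta$ at each node of $S$. If $\|h_v-f_v(x_v,H)\|\le\varepsilon$ and $\|h_v'-f_v(x_v',H')\|\le\varepsilon$ for all $v$, then*
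$$\|h_v-h_v'\|\le\frac{L_x\delta\,\rho^{d(v)}+2\varepsilon}{1-\rho}\qquad\text{for all }v.$$

Here the substitution gives $m\le\rho m+2\varepsilon$ (Appendix B.3). With one source and $\varepsilon=0$, we recover the distance bound in Equation (6) of Anonymous (2027).

## 4 COMPARISON WITH EXISTING PROOFS

**Baselines.** We consider four other routes to (1). The first two appear in Anonymous (2027). The last two were developed for Schrödinger operators, and we adapt them to the chain for this comparison.

1. *Matrix series* (Anonymous, 2027, Appendix C.3). Iterate the vector inequality $\Delta\le B\Delta+L_xe_1$ and pass to the limit. Show that $(B^k)_{L1}$ vanishes for $k<L-1$ and is at most $\rho^k$ otherwise, then sum the tail.
2. *Light cone* (Anonymous, 2027, Appendix C.5; Midha et al., 2026). Bound the global distance between the equilibria. Run the perturbed iteration from the unperturbed equilibrium, and combine its finite propagation speed with its convergence rate.
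3. *Shell maxima* (after Chulaevsky, 2012). Set $M_k=\max_{i\ge k}\Delta_i$. Prove $M_1\le C$, then prove and iterate $M_{k+1}\le\rho M_k$.
4. *Greedy walk* (after Steinerberger, 2022). If $\Delta_L>0$, start at $L$ and keep moving to a neighbor with the largest gap. Show that the walk reaches node 1, multiply the gains along it, and prove $\Delta_1\le C$.

Table 1: What each argument needs beyond the one-node inequality (2), which is just the triangle inequality and the assumptions.

| Argument | Auxiliary object | Repeated step | Origin of $1/(1-\rho)$ |
|---|---|---|---|
| Matrix series | all powers of $B$ | substitution, then a limit | geometric sum |
| Light cone | a trajectory of states | locality and contraction | separate estimate |
| Shell maxima | $L$ nested maxima | induction on distance | separate estimate |
| Greedy walk | a path to the source | ascent until termination | separate estimate |
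| **Excess (this paper)** | **one number** | **none** | **the same substitution** |

**Two stages become one.** Routes 2–4 each bound the size of the response and separately establish its decay. The size is bounded by absorption: $M_1\le L_x+\rho M_1$ implies $M_1\le C$. Our proof consists of one absorption of this kind, applied to $\Delta_i-C\rho^{i-1}$ in place of $\Delta_i$. It keeps a step that these routes already need and removes the other stage.

## 5 LIMITATIONS AND SCOPE

Theorem 2.4 is due to Anonymous (2027), and comparison arguments are classical. Our contribution is the reduction of this theorem to one such comparison. Simplicity has no formal measure here: the saving over the series proof is substantial, while the saving over the adapted shell and walk arguments is one short stage. We do not reprove the coefficient-dependent product estimate of Anonymous (2027, Lemma 3.5), which neither proof of the theorem uses. The light-cone argument also applies under contraction in the Frobenius norm, a different hypothesis that we do not address.

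## 6 CONCLUSION

We gave a one-step proof of the chain-parity obstruction for contractive GIMs. The equilibrium equation preserves the claimed decay profile and shrinks any excess over it, so no excess can exist. This yields the optimal constant directly and extends to general graphs and inexact equilibria.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

All hypotheses appear in Sections 2 and 3. Appendix B contains complete proofs, none of which invokes a cited result.

## A EXTENDED RELATED WORK

**Range of Implicit Models.** Li et al. (2016, Appendix A) use a cycle to explain why contractive propagation loses distant information. Liu et al. (2022, Theorem 1) give a sensitivity bound with the factor $\gamma^h/(1-\gamma)$ at distance $h$, for a linear model with contraction parameter $\gamma$. The closest work is Anonymous (2027). We take from it the theorem, the one-node inequality (2), and the passage from a score gap to the parity obstruction. What we replace is the derivation of decay from (2).

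**Decay on Graphs.** Exponential decay is well known for inverses of band matrices (Demko et al., 1984), with recursive bounds in the diagonally dominant tridiagonal case (Nabben, 1999). Shin et al. (2021) prove decay of sensitivity for nonlinear programs on graphs. Midha et al. (2026) combine contraction with a light cone to localize perturbations of belief-propagation fixed points. For functions dominated by a fraction of their neighborhood maximum, Chulaevsky (2012) descends through nested balls, and Steinerberger (2022) follows a path of increasing values.

**Comparison Arguments.** Bounding the solution of a discrete problem by an explicit majorant goes back at least to Gerschgorin (1930). The two properties behind our substitution, that order is preserved and that an added constant is discounted by $\rho$, are the contraction conditions of Blackwell (1965). For identical inputs and $C=0$, our argument is the textbook proof that a contraction has at most one fixed point. We claim none of these general ideas as new.

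## B PROOFS OF THE INFLUENCE BOUNDS

### B.1 Proof of Theorem 2.4

*Proof.* Let $H,H'$ be the equilibria for $x,x'$. Put $\Delta_i=\|h_i-h_i'\|$ and $C=L_x/(1-\rho)$. The triangle inequality through $f_i(x_i',H)$ and Assumptions 2.1–2.3 give
$$\Delta_i=\|f_i(x_i,H)-f_i(x_i',H')\|\le L_x\|x_i-x_i'\|+\sum_{j\in\mathcal N(i)}B_{ij}\Delta_j.\tag{2}$$
Let $m$ be the least nonnegative number satisfying the finitely many inequalities
$$\Delta_j\le C\rho^{j-1}+m\qquad(1\le j\le L).\tag{3}$$
Substitute (3) into (2). Only the first bit changes, and node $i$ reads only nodes $j\ge\max\{1,i-1\}$, so
$$\begin{aligned}
\Delta_1&\le L_x+\rho(C+m)=C+\rho m,\\
\Delta_i&\le\rho(C\rho^{i-2}+m)=C\rho^{i-1}+\rho m\qquad(2\le i\le L).
\end{aligned}$$
Thus (3) holds with $\rho m$ in place of $m$. Minimality gives $m\le\rho m$, so $m=0$. Therefore $|s_L(x)-s_L(x')|\le L_g\Delta_L\le D\rho^{L-1}$, which is (1).

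The inputs $x,x'$ have opposite labels at node $L$. Exact fitting requires their scores to differ by $1$, and margin $\eta$ on both sides of a threshold requires them to differ by at least $2\eta$. These contradict (1) when $D\rho^{L-1}<1$ and $D\rho^{L-1}<2\eta$, respectively. Since $D$ and $\rho$ do not depend on $L$, both conditions hold for all large $L$. □

### B.2 Proof of Remark 3.1

*Proof.* The assumptions hold with $B_{11}=\rho$, $B_{i,i-1}=\rho$ for $i\ge2$, and all other coefficients zero. The equilibrium is $h_i=L_x\rho^{i-1}x_1/(1-\rho)$. Hence $s_L(x)=D\rho^{L-1}x_1$, and flipping $x_1$ gives equality in (1). □

### B.3 Proof of Proposition 3.2

*Proof.* Put $\Delta_v=\|h_v-h_v'\|$ and $C=L_x\delta/(1-\rho)$. Let $m\ge0$ be least such that $\Delta_v\le C\rho^{d(v)}+m$ for all $v$. The two residuals add at most $2\varepsilon$ to the upper bound in (2). For $v\in S$, we have $d(v)=0$ and
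$$\Delta_v\le L_x\delta+\rho(C+m)+2\varepsilon=C+\rho m+2\varepsilon.$$
For $v\notin S$, every $j\in\mathcal N(v)$ satisfies $d(j)\ge d(v)-1$, with the convention $\infty-1=\infty$. Hence
$$\Delta_v\le\rho\bigl(C\rho^{d(v)-1}+m\bigr)+2\varepsilon=C\rho^{d(v)}+\rho m+2\varepsilon.$$
Minimality gives $m\le\rho m+2\varepsilon$, that is, $m\le2\varepsilon/(1-\rho)$. □
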